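\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}

\title{A Sharp Grid Threshold for the Stability of $q$-Learning in Continuous-Time Jump Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the convergence of the $q$-learning algorithm of \citet{meng} for continuous-time jump Markov decision processes (CTJMDPs). The algorithm samples actions at $K$ grid points and holds them in between. Its learning targets do not depend on the grid. We show that its stability does, and we determine how. For models with $S$ states, jump rates at most $\Lambda$ and horizon $T$, put $H=\Lambda T$ and
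\[
K^\star=H^2\min\{S,H\}+HS^{3/2}.
\]
If $K\ge 2600K^\star$, the optimum is locally attracting for all smooth, identifiable, state-based approximators that contain it, and for all learning rates. Below a small constant multiple of $K^\star$, there is a two-parameter example in which the on-policy iterates diverge to infinity from points arbitrarily close to the optimum. If the approximators may depend on time, no threshold in terms of $S$ and $H$ exists: three states and $H=5$ give divergence on grids exponentially fine in the inverse temperature. Finally, when $K$ lies between $H$ and a small multiple of $H^2$, even lookup tables can fail to converge with probability one.
\end{abstract}

\section{Introduction}

Continuous-time reinforcement learning (RL) defines what is to be learned before any time step is chosen. In $q$-learning \citep{jiazhou}, the targets are the optimal value function $J^*$ and the optimal advantage rate $q^*$, and both are characterized by a martingale condition. A time grid enters only at implementation, because a randomized policy can be sampled only finitely often.

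\citet{meng} develop this approach for CTJMDPs. A distinctive feature of their theory is how little it asks of the grid. Their Theorem~2 shows that $(J^*,q^*)$ satisfies the martingale condition exactly on every grid. It also shows that a single grid, however coarse, identifies $(J^*,q^*)$ when the condition is imposed from all initial states. Their Algorithm~1 solves the associated orthogonality conditions by stochastic approximation, and they leave its convergence open. It is natural to hope for a convergence theorem that is as insensitive to the grid as the characterization.

This paper shows that there is no such theorem, even locally, and finds the grid size at which one becomes available. The obstacle comes from the jumps. Between a jump and the next grid point, the system runs under an action that was drawn for a different state. We call such an action \emph{stale}. Stale actions make a small part of the data off-policy, which can turn the optimum into an unstable equilibrium.

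\subsection{Contributions}
We consider Algorithm~1 of \citet{meng}, with their test functions and their approximation of the integrals. Throughout, the approximators contain $(J^*,q^*)$ exactly and the data are generated by the current policy.

\begin{itemize}
\item First, for state-based approximators we determine, up to absolute constants, the number of grid points that guarantees local convergence (Theorem~\ref{thm:main}). It has order $SH^2$ for $S\le H$, order $H^3$ for $H\le S\le H^{4/3}$, and order $HS^{3/2}$ for larger $S$. In each regime this exceeds the order $H^2$ that suffices to simulate the policy accurately. Below the threshold we prove divergence of the stochastic iterates themselves, for all learning rates.

\item Second, we show that the positive result cannot be extended to approximators that take time as an input (Theorem~\ref{thm:time}). A three-state model with the single feature $t(T-t)$ diverges on arbitrarily fine grids once the temperature is small.

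\item Third, we show that the failure does not require poorly chosen features (Theorem~\ref{thm:table}). For any ratio of the learning rates, there is a model on which the algorithm with lookup tables has the optimum as its only equilibrium and almost surely does not converge.
\end{itemize}

\subsection{Related Work}

\paragraph{Continuous-time RL and held actions.}
For diffusions, \citet{tang} obtain error and regret bounds for a version of $q$-learning, under assumptions on the approximators and on the stochastic approximation dynamics. \citet{joz} show that grid sampling causes a first-order error in the dynamics and in the orthogonality conditions. \citet{metelli} bound the loss from repeating actions, and \citet{zhong} compute its leading coefficient for jump control. These three papers measure the error that holding causes. We study its effect on stability, in situations where the optimum remains an exact equilibrium. We know of no earlier grid threshold for stability, or earlier counterexample for the algorithm of \citet{meng}.

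\paragraph{Instability of temporal-difference methods.}
Linear temporal-difference evaluation is stable on-policy \citep{sutton,tvr} and can diverge off-policy \citep{baird95}. Our examples use the mechanism of the latter, with the grid as the only source of off-policy data. Other failures of control with function approximation are given by \citet{fairbank}, \citet{young} and \citet{mehta}, and \citet{antrobius} give a tabular counterexample for differential temporal-difference learning. Tabular $Q$-learning converges under any sufficiently exploratory behavior \citep{tsitsiklis}. The algorithm studied here instead keeps separate value and advantage estimates, as do advantage updating \citep{baird94} and dueling $Q$-learning \citep{daley,lee}.

Our proofs borrow three ideas. The first is the description of the on-policy temporal-difference matrix by a Dirichlet form \citep[see][]{ollivier}. The second is that a chain with few states is a poor clock, as in \citet{aldous} and \citet{yao}. The third is the avoidance of unstable equilibria by stochastic approximation \citep{pemantle,raimond}.

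\medskip\noindent\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm and $x_+=\max\{x,0\}$. Unless called absolute, the constants $c,C>0$ in proofs may depend on the model, the grid, the approximators and the learning rates, and may change from line to line.

\section{Finite-Horizon CTJMDPs and the $q$-Learning Algorithm}

Let $\calX$ be a set of $S$ states and $\calA$ a finite set of actions. The transition rates $\lambda(y\mid x,a)$, the running reward $r(x,a)$ and the jump reward $\rho(x,a,y)$ do not depend on time. The terminal reward is $h(x)$. We assume $\sum_{y\ne x}\lambda(y\mid x,a)\le\Lambda$ and $H\triangleq\Lambda T\ge1$. Define
\[
\calL^af(x)\triangleq\sum_{y\neq x}\lambda(y\mid x,a)[f(y)-f(x)],\qquad
R(x,a)\triangleq r(x,a)+\sum_{y\ne x}\lambda(y\mid x,a)\rho(x,a,y).
\]
For a temperature $\gamma>0$, the entropy-regularized optimal pair is determined by
\begin{equation}\label{eq:hjb}
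q^*=\partial_tJ^*+R+\calL^aJ^*,\qquad \sum_{a}e^{q^*(t,x,a)/\gamma}=1,\qquad J^*(T,\cdot)=h,
\end{equation}
and the optimal policy is $\pi^*=e^{q^*/\gamma}$ \citep[Proposition~1 and Section~4.1]{meng}.

The algorithm uses a critic $J^\theta$ with $J^\theta(T,\cdot)=h$ and an actor $q^\psi$ such that $\pi^\psi\triangleq e^{q^\psi/\gamma}$ is a policy. We write $z=(\theta,\psi)$. The approximators are \emph{realizable} if $(J^{\theta^*},q^{\psi^*})=(J^*,q^*)$ for some $z^*=(\theta^*,\psi^*)$.

Let $\Delta=T/K$, $t_k=k\Delta$ and $\delta=\Lambda\Delta=H/K$. In an episode, the action $A_k\sim\pi^\psi(\cdot\mid t_k,X_{t_k})$ is held on the cell $(t_k,t_{k+1}]$, and $a_t$ denotes the action in force. The initial state has a fixed law, which is a point mass in all our examples. Let $\tau_1<\dots<\tau_N$ be the jump times and $\rho_1,\dots,\rho_N$ the jump rewards. The grid points and jump times cut $[0,T]$ into intervals $(s_i,s_{i+1})$, on which the state and action equal $(x_i,a_i)$. For functions $g(t,x,a)$ and $\varphi(t,x)$, set
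\begin{align*}
\langle g,\dd t\rangle&\triangleq\sum_i g(s_i,x_i,a_i)(s_{i+1}-s_i),\\
\langle g,\dd\varphi\rangle&\triangleq\sum_\ell g(\tau_\ell,X_{\tau_\ell-},a_{\tau_\ell})[\varphi(\tau_\ell,X_{\tau_\ell})-\varphi(\tau_\ell,X_{\tau_\ell-})]
+\sum_i g(s_i,x_i,a_i)[\varphi(s_{i+1},x_i)-\varphi(s_i,x_i)],\\
I[g]&\triangleq\langle g,\dd J^\theta\rangle+\sum_\ell g(\tau_\ell,X_{\tau_\ell-},a_{\tau_\ell})\rho_\ell+\langle g\,(r-q^\psi),\dd t\rangle .
\end{align*}
Episode $j$ is run with the parameters $z_j$. Algorithm~1 of \citet{meng} then computes $I_\theta=I[\nabla_\theta J^\theta]$ and $I_\psi=I[\nabla_\psi q^\psi]$ and updates
\begin{equation}\label{eq:alg}
\theta_{j+1}=\theta_j+\eta_j\alpha_\theta I_\theta,\qquad \psi_{j+1}=\psi_j+\eta_j\alpha_\psi I_\psi .
\end{equation}
Here $\alpha_\theta,\alpha_\psi>0$ are the learning rates. As usual in convergence analysis, we have multiplied them by a \emph{step sequence}: deterministic $\eta_j>0$ with $\sum_j\eta_j=\infty$ and $\sum_j\eta_j^2<\infty$. The \emph{mean update} $F(z)=(F_\theta,F_\psi)$ is the expectation of $(I_\theta,I_\psi)$ in an episode run with parameters $z$.

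A change of time unit multiplies the rates, $r$, $q$ and $\gamma$ by a common factor. If $\psi$ and $\alpha_\psi$ are multiplied by the same factor, recursion \eqref{eq:alg} is unchanged. We use this to normalize rates in the examples.

\section{Stability Theory of $q$-Learning for CTJMDPs}

\subsection{State-Based Approximators}

\begin{assumption}\label{asp}
\begin{itemize}
\item[(i)] $J^\theta(t,x)=f^\theta(x)\mathbf 1_{\{t<T\}}+h(x)\mathbf 1_{\{t=T\}}$ and $q^\psi=q^\psi(x,a)$, where $f^\theta$ and $q^\psi$ are twice continuously differentiable in the parameters.
\item[(ii)] The approximators are realizable at $z^*$.
\item[(iii)] As $(x,a)$ ranges over the pairs visited with positive probability under $\pi^*$, the vectors $\nabla_\theta f^{\theta^*}(x)$ span the $\theta$-space and the vectors $\nabla_\psi q^{\psi^*}(x,a)$ span the $\psi$-space.
\end{itemize}
\end{assumption}

Condition (i) is the form of critic used in the queueing study of \citet{meng}, without the time input. It covers lookup tables, linear features and smooth nonlinear families. Since $J^*$ is continuous in time, (i) and (ii) force $f^{\theta^*}=h$, so the assumption concerns models with a stationary solution. Condition (iii) removes redundant parameters.

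Let $m_\psi(x,a)$ be the expected time that an episode spends at $(x,a)$, and let $e_\psi(x,a)=\Prob(X_T=x,a_T=a)$. Under (i), compensating the jumps shows that for every $g=g(x,a)$,
\begin{equation}\label{eq:mean}
\E I[g]=\sum_{x,a}g(x,a)D_z(x,a),\qquad
D_z\triangleq m_\psi\,(R+\calL^af^\theta-q^\psi)+e_\psi\,(h-f^\theta).
\end{equation}
Both brackets vanish at $z^*$. Thus $F(z^*)=0$ on every grid.

\begin{definition}
The optimum is \emph{attracting} if there is $C<\infty$ such that, for every $z_1$ and every step sequence,
\[
\Prob(z_j\to z^*)\ge1-C\Big(|z_1-z^*|^2+\sum_j\eta_j^2\Big).
\]
Suppose $\theta,\psi$ are scalars and $z^*=0$. The algorithm \emph{diverges from the optimum} if for every $z_1\in(0,\infty)^2$ there is $C<\infty$, depending on $z_1$ only through $\psi_1/\theta_1$, such that for every step sequence,
\[
\Prob\Big(\min\{\theta_j,\psi_j\}\ge C^{-1}|z_1|\exp\big(C^{-1}\textstyle\sum_{i<j}\eta_i\big)\text{ for all }j\Big)\ge1-C\sum_j\eta_j^2 .
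\]
\end{definition}

In the second case, a better initialization does not help, and smaller steps drive the probability of divergence to one.

\subsection{Main Theoretical Results}

Our first result locates the boundary between these two behaviors.

\begin{theorem}\label{thm:main}
Let $K^\star=H^2\min\{S,H\}+HS^{3/2}$ and fix $\gamma>0$.
\begin{itemize}
\item[(i)] If $K\ge2600K^\star$, then for every model with at most $S$ states and $\Lambda T=H$, all approximators satisfying Assumption~\ref{asp}, and all learning rates, the optimum is attracting.
\item[(ii)] There is an absolute constant $c>0$ such that the following holds whenever $S,H,K\ge1/c$ and $K\le cK^\star$. There are a model with at most $S$ states, two actions and $\Lambda T=H$, a one-parameter linear critic and a one-parameter log-linear policy, satisfying Assumption~\ref{asp}, for which the algorithm diverges from the optimum for all learning rates.
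\end{itemize}
\end{theorem}

The normalization of $q^\psi$ makes a first-order actor error average to zero under a freshly drawn action. Without stale actions, the actor would therefore not affect the linearized critic, and the Jacobian of $F$ would be block triangular and stable. Stale actions create a feedback loop between the two. The proof of (i) shows that the squared gain of this loop is $O(K^\star/K)$.

\begin{remark}
Stability is more demanding than accurate simulation. Generate the jumps from a Poisson clock of rate $\Lambda$. With probability at least $1-H^2/(2K)$, no cell contains two ticks, and then every transition uses an action drawn for the current state. So for a time-independent policy, the sampled state path is within total variation distance $H^2/(2K)$ of the exploratory state process of \citet{meng}. By Theorem~\ref{thm:main}(ii), the algorithm can diverge while this distance is arbitrarily small.
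\end{remark}

The next result shows that Theorem~\ref{thm:main}(i) has no analogue when time is an input of the approximators.

\begin{theorem}\label{thm:time}
There is an absolute constant $c>0$ with the following property. For every $\gamma>0$, there are a model with three states, two actions whose running rewards differ by one, $\Lambda=1$ and $T=5$, and realizable one-parameter approximators that are smooth in time, such that the algorithm diverges from the optimum for all learning rates and all $K$ with
\[
1/c\le K\le c\,e^{1/(2\gamma)} .
\]
The model and the approximators do not depend on $K$.
\end{theorem}

Finally, consider \emph{lookup tables}: Assumption~\ref{asp}(i) with $f^\theta(x)=\theta_x$ and
\[
q^\psi(x,a)=\psi_{x,a}-\gamma\log\sum_be^{\psi_{x,b}/\gamma}.
\]
The updates preserve $\sum_a\psi_{x,a}$, which does not affect $q^\psi$. We therefore restrict $\psi$ to the subspace on which these sums vanish.

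\begin{theorem}\label{thm:table}
Fix $\gamma>0$ and the learning rates, and let $\kappa=2\alpha_\psi/(\Lambda\alpha_\theta)$. There is $c_\kappa>0$, depending only on $\kappa$, such that the following holds whenever $H\le K\le c_\kappa H^2$. There is a model with $8\lceil1+\kappa\rceil+1$ states and two actions for which lookup tables satisfy Assumption~\ref{asp} and:
\begin{itemize}
\item[(i)] $z^*$ is the only zero of the mean update;
\item[(ii)] for every $z_1$ and every step sequence, almost surely $z_j$ has no finite limit and $\pi^{\psi_j}$ does not converge to $\pi^*$.
\end{itemize}
\end{theorem}

For a slow actor, $\kappa\le1$, the model has $17$ states. Since $K$ may have order $H^2$, the expected number of jumps per cell may be arbitrarily small. By Theorem~\ref{thm:main}(i), the optimum of the same model becomes attracting once $K$ exceeds a larger multiple of $H^2$. So the grid causes the failure, and the order $H^2$ is sharp for a fixed number of states.

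\section{Case Study: Divergence in Two-Action Models}\label{sec:examples}

This section builds the examples for Theorems~\ref{thm:main}(ii) and~\ref{thm:time}. Let $\calA=\{0,1\}$. Give each state a \emph{preferred} action $\sigma(x)$, and write $\iota(x,a)=\mathbf 1_{\{a\ne\sigma(x)\}}$. For $p\in(0,1/2)$, set $h=\rho=0$ and
\[
r(x,a)=\gamma\log(1-p)\quad\text{if }a=\sigma(x),\qquad r(x,a)=\gamma\log p\quad\text{otherwise}.
\]
By \eqref{eq:hjb}, $J^*=0$ and $q^*=r$, whatever the transition rates. Given features $\phi(t,x)\ge0$ and $\chi(t,x)\ge0$ with $\phi(T,\cdot)=0$, take
\[
J^\theta=\theta\phi,\qquad
\pi^\psi(1-\sigma(x)\mid t,x)=\frac{pe^{-\psi\chi(t,x)/\gamma}}{1-p+pe^{-\psi\chi(t,x)/\gamma}},\qquad q^\psi=\gamma\log\pi^\psi .
\]
These approximators are realizable at $z^*=0$.

Let $\E_0$ denote expectation under the \emph{greedy} rule $A_k=\sigma(X_{t_k})$. Under this rule, $\iota$ is nonzero only for stale actions. Define
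\[
M_{11}=-\E_0\langle\phi,\dd\phi\rangle,\quad M_{12}=\E_0\langle\phi\chi\iota,\dd t\rangle,\quad
M_{21}=-\E_0\langle\chi\iota,\dd\phi\rangle,\quad M_{22}=\E_0\langle\chi^2\iota,\dd t\rangle .
\]
These numbers do not depend on $p$. For any sequence with $u_{n+1}=0$,
\begin{equation}\label{eq:parts}
-2\sum_{i=0}^nu_i(u_{i+1}-u_i)=u_0^2+\sum_{i=0}^n(u_{i+1}-u_i)^2 .
\end{equation}
Hence, when $\phi(0,X_0)=0$, the number $2M_{11}$ is the expected sum of the squared increments of $\phi$ that appear in $\langle\cdot,\dd\phi\rangle$.

\begin{proposition}\label{prop:div}
Suppose that $L$ bounds $\phi$, $\chi$ and the total variation of $t\mapsto\phi(t,X_t)$ along every possible path. Put $\zeta=4KpL^2(1+T)$. If $M_{12},M_{21}>\zeta$ and
\[
(M_{12}-\zeta)(M_{21}-\zeta)>(M_{11}+\zeta)(M_{22}+\zeta),
\]
then the algorithm diverges from the optimum for all learning rates. In particular, this holds for all small $p$ if $M_{12}M_{21}>M_{11}M_{22}$.
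\end{proposition}

Both examples use the profile $\Phi(s)=4s(1-s)$ on $[0,1]$, and an absorbing state $\dagger$ at which the features vanish.

\subsection{A Three-State Example}\label{ssec:small}
Take $\calX=\{0,1,\dagger\}$, $T=5$, $X_0=0$, and $\sigma(x)=x$ for $x\in\{0,1\}$. From such a state, the preferred action leads to $1-x$ at rate one. The other action leads to $\dagger$ at rate one; we call this jump a \emph{fall}. Let $\phi=\chi=\Phi(t/T)$ on $\{0,1\}$.

A fall lowers $J^\theta$ when $\theta>0$, which should correct the critic. But the actor attributes the drop to the stale action and lowers its $q$-value. This removes the correction, and the critic then drifts upward.

\subsection{A Many-State Example}\label{ssec:large}
Here we replace the time input by a clock built from states. The \emph{ladder} has the states $(y,\sigma)$ with $0\le y<n$ and $\sigma\in\{0,1\}$, together with $\dagger$. We require $n\le T/4$. The initial state is $(0,0)$, and the preferred action at $(y,\sigma)$ is $\sigma$. Under that action, jumps occur at rate one. Each jump flips $\sigma$ and, with probability $4n/T$, also raises the level $y$ by one. Level $n$ is identified with $\dagger$. The other action causes a fall to $\dagger$ at rate one. For $t<T$ we set $\phi=\chi=\Phi(y/n)$. The ladder accounts for the term $H^2\min\{S,H\}$.

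For the term $HS^{3/2}$ we attach a \emph{chain} of new states $1,\dots,2d$, with $d\ge2$ and a small rate $\epsilon>0$:
\begin{itemize}
\item every ladder state, now including $\dagger$, jumps to $1$ at rate $\epsilon$ under both actions;
\item a state $i\le d$ prefers action $0$ and jumps to $i+1$ at rate $\epsilon$ under both actions;
\item a state $i>d$ prefers action $1$; if $i<2d$, it jumps to $i+1$ at rate $\epsilon$ under action $0$ only.
\end{itemize}
On the chain the features vanish, except that $\phi=\phi_*$ and $\chi=\chi_*$ at the absorbing state $2d$ for $t<T$. Under the greedy rule, the last $d$ steps must be made within one cell. Arrivals at $2d$ therefore concentrate late in a cell and late in the episode. This makes the actor very sensitive to the terminal error of the critic.

\begin{remark}
In these examples it is $J^\theta$ and $q^\psi$ that blow up, while the policy moves toward the preferred actions. Any other decision that shares the parameter $\psi$ can be ruined. For instance, add an independently sampled binary component to the action that does not affect transitions. Give its two options the logits $0$ and $(-1+\epsilon'\psi)/\gamma$, and add to $r$ the term $\gamma\log(\text{probability of the option at }\psi=0)$. The second option is then worse by one per unit time. The updates change by $O(\epsilon')(\theta+\psi)$, so the proof of Proposition~\ref{prop:div} applies for small $\epsilon'>0$. On the event of divergence, the policy chooses the worse option with probability tending to one.
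\end{remark}

\section{Conclusion and Future Work}

One grid of any size identifies the optimal pair of a CTJMDP. A guarantee that $q$-learning converges to it, even locally, requires order $H^2\min\{S,H\}+HS^{3/2}$ grid points for state-based approximators. For time-dependent approximators, no number of grid points depending only on $S$ and $H$ is enough.

These are worst-case statements about the update \eqref{eq:alg}. They do not contradict the experiments of \citet{meng}, which concern particular models and use the Adam optimizer. We have not optimized the constants, and our positive result is local. It remains to find conditions for global convergence on fine grids, and to decide whether the structure of network pricing permits coarser ones.

\appendix

\section{Case Study: Lookup Tables on a Ring}\label{sec:ring}

This section defines the model for Theorem~\ref{thm:table}. Choose the time unit so that $\Lambda=1$ and $T=H$. Let $n=4\lceil1+\kappa\rceil\ge8$. The states are an initial state $o$ and the ring states $(y,\sigma)\in\mathbb Z_n\times\{0,1\}$, and $\calA=\{0,1\}$. Every state is left at rate one under both actions. The destinations are as follows.
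\begin{itemize}
\item From $o$, the system jumps to a uniformly chosen ring state.
\item From $(y,\sigma)$ under the preferred action $\sigma$, it jumps to $(y+1,1-\sigma)$ with probability $\varepsilon$, and to $(y,1-\sigma)$ otherwise.
\item From $(y,\sigma)$ under the other action, it jumps to $(y-n/4,\sigma)$.
\end{itemize}
Thus preferred actions turn the ring slowly forward, and the others turn it backward. The number $\varepsilon$ is chosen in the proof.

Let $\pi^*$ be uniform at $o$, and let it give probability $p=1/T$ to the non-preferred action on the ring. Set $h=0$, $\rho=1$ and $r=\gamma\log\pi^*-1$. Then $R=\gamma\log\pi^*$, so \eqref{eq:hjb} gives $J^*=0$ and $q^*=R$. For every $\psi$, all the numbers $m_\psi(x,a)$ and $e_\psi(x,a)$ are positive. Hence lookup tables satisfy Assumption~\ref{asp}.

\section{Proofs of Statements}

We begin with two lemmas. We then prove Theorem~\ref{thm:main}(i), Proposition~\ref{prop:div}, Theorem~\ref{thm:main}(ii), and Theorems~\ref{thm:time} and~\ref{thm:table}, in that order.

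The first lemma says that a chain with few states cannot concentrate its visits to a state at the end of a time interval. Its continuous-time part is an integrated form of the inequality of \citet{yao}. We give a direct proof.

\begin{lemma}\label{lem:late}
Let $P$ be a stochastic matrix and $(P_s)$ the semigroup of a continuous-time Markov chain, both on at most $S$ states. Then, entrywise,
\[
(k+1)P^k\le S\sum_{i=0}^kP^i,\qquad \Delta P_\Delta\le S\int_0^\Delta P_s\,\dd s .
\]
\end{lemma}
\begin{proof}
Let $f_i(w)$ be the probability that the chain started at $x$ first visits $w$ at step $i\ge0$. For $0\le l\le k$,
\[
P^k(x,y)=\sum_wP^{k-l}(x,w)P^l(w,y)\le\sum_w\sum_{i\le k-l}f_i(w)P^l(w,y).
\]
Sum over $l$, and use $\sum_{i+l=n}f_i(w)P^l(w,y)\le P^n(x,y)$ for each $w$. This gives the first claim. For the second, take $P=P_{\Delta/k}$ and let $k\to\infty$.
\end{proof}

Let $Y_0,\dots,Y_N$ be the successive states of an episode. For $u:\calX\to\mathbb R$, put $b_0=u(Y_0)$ and $b_\ell=u(Y_\ell)-u(Y_{\ell-1})$, and define
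\[
\calE(u)\triangleq\E\Big[\sum_{\ell=0}^Nb_\ell^2+u(X_T)^2\Big].
\]

\begin{lemma}\label{lem:hardy}
If $\delta\le1/4$, then
\[
\E\sum_{\ell=0}^Nu(Y_\ell)^2\le17H\min\{S,H\}\,\calE(u),\qquad
\sum_{k<K}\E[u(X_{t_{k+1}})-u(X_{t_k})]^2\le3\,\calE(u).
\]
\end{lemma}
\begin{proof}
Given the history up to the $i$th jump, the number $N-i$ of later jumps is stochastically dominated by a Poisson variable of mean $H$.

Erasing the loops of $Y_0,\dots,Y_\ell$ expresses $u(Y_\ell)$ as a sum of at most $S$ of the terms $b_0,\dots,b_\ell$. So $u(Y_\ell)^2\le S\sum_{i\le\ell}b_i^2$, and
\[
\E\sum_\ell u(Y_\ell)^2\le S\,\E\sum_{i\le N}b_i^2(1+N-i)\le S(1+H)\calE(u)\le2SH\calE(u).
\]
Next, for $\beta>1$ the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Big(\sum_{i\le\ell}b_i\Big)^2\le\frac{\beta}{\beta-1}\sum_{i\le\ell}\beta^{\ell-i}b_i^2 .
\end{equation}
Summing over $\ell\le N$ and taking $\beta=1+2/H$, we obtain
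\[
\E\sum_\ell u(Y_\ell)^2\le\Big(\frac\beta{\beta-1}\Big)^2\E\sum_{i\le N}\beta^{N-i}b_i^2\le(1+H/2)^2e^2\calE(u)\le17H^2\calE(u).
\]
This proves the first claim. For the second, apply \eqref{eq:cs} with $\beta=2$ to the jumps within one cell. The number of later jumps in that cell is dominated by a Poisson variable of mean $\delta$. Summing over cells gives the bound $2e^\delta\calE(u)\le3\calE(u)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

The hypothesis gives $\delta\le1/4$. In Steps 1--3, expectations refer to an episode under $\pi^*$.

\emph{Step 1: the linearization.} The weights $m_\psi$ and $e_\psi$ are polynomials in the policy probabilities, so $F$ is continuously differentiable. Fix a direction $\bar z=(\bar\theta,\bar\psi)$ and put
\[
u=\bar\theta\cdot\nabla_\theta f^{\theta^*},\qquad v=\bar\psi\cdot\nabla_\psi q^{\psi^*},\qquad \calE=\calE(u),\qquad V=\E\int_0^Tv(X_t,a_t)^2\dd t .
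\]
Every visited state has positive probability at time $T$. So by Assumption~\ref{asp}(iii), $\calE$ and $V$ are positive definite quadratic forms in $\bar\theta$ and $\bar\psi$, respectively. Differentiating the normalization of $q^\psi$ gives $\sum_a\pi^*(a\mid x)v(x,a)=0$, whence
\begin{equation}\label{eq:fresh}
\E[u(X_{t_k})v(X_{t_k},A_k)]=0\qquad\text{for all }k<K.
\end{equation}
The brackets in \eqref{eq:mean} vanish at $z^*$, so only their derivatives contribute to the Jacobian $F'(z^*)$. Using \eqref{eq:parts}, we find
\begin{equation}\label{eq:jac}
\bar\theta\cdot F_\theta'(z^*)\bar z=-\tfrac12\calE-\Gamma_1,\qquad
\bar\psi\cdot F_\psi'(z^*)\bar z=\Gamma_2-V,
\end{equation}
where
\[
\Gamma_1=\E\int_0^Tu(X_t)v(X_t,a_t)\dd t,\qquad
\Gamma_2=\E\sum_{\ell=1}^Nv(Y_{\ell-1},a_{\tau_\ell})b_\ell-\E[u(X_T)v(X_T,a_T)].
\]

\emph{Step 2: the effect of the actor on the critic.} For $t\in(t_k,t_{k+1}]$, let $B_t$ be the event that a jump occurs in $(t_k,t]$. By \eqref{eq:fresh},
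\begin{equation}\label{eq:stale}
\E[u(X_t)v(X_t,A_k)]=\E[u(X_t)v(X_t,A_k);B_t]-\E[u(X_{t_k})v(X_{t_k},A_k);B_t].
\end{equation}
Write $V=V_1+V_0$, where $V_1$ and $V_0$ are the contributions of $B_t$ and $B_t^c$.

During any one sojourn, $B_t$ holds for a time at most $\Delta$. Hence
\[
\int_0^T u(X_t)^2\mathbf 1_{B_t}\dd t\le\Delta\sum_\ell u(Y_\ell)^2 .
\]
The same bound holds with $u(X_{t_k})$ in place of $u(X_t)$, by charging each cell to its first jump. Given $(X_{t_k},A_k)$, the probability of $B_t$ is at most $e^\delta-1\le1$ times that of $B_t^c$. Therefore
\[
\E[v(X_{t_k},A_k)^2;B_t]\le\E[v(X_t,A_k)^2;B_t^c].
\]
Integrating \eqref{eq:stale} and applying the Cauchy--Schwarz inequality now yields
$|\Gamma_1|\le(\Delta\,\E\sum_\ell u(Y_\ell)^2)^{1/2}(\sqrt{V_1}+\sqrt{V_0})$. By Lemma~\ref{lem:hardy},
\begin{equation}\label{eq:g1}
|\Gamma_1|\le g_1\sqrt{\calE V},\qquad g_1^2\triangleq34\,\Delta H\min\{S,H\}.
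\end{equation}

\emph{Step 3: the effect of the critic on the actor.} The jump intensity is at most $\Lambda$, so the first term of $\Gamma_2$ is at most $\sqrt{\Lambda\calE V}$ in absolute value. For the terminal term, write $X'=X_{t_{K-1}}$ and $A=A_{K-1}$, and split
\[
u(X_T)=u(X')+[u(X_T)-u(X')].
\]
Let $(P^a_s)$ be the semigroup under the constant action $a$. Put $v_a=v(\cdot,a)$ and $W(x,a)=\int_0^\Delta P^a_s(v_a^2)(x)\dd s$. Then $V=\sum_k\E W(X_{t_k},A_k)$.

For the first part, uniformize: $P_s^a=\sum_np_n(s)Q_a^n$, with $Q_a$ stochastic and $p_n(s)=e^{-\Lambda s}(\Lambda s)^n/n!$. Since $\int_0^\Delta p_n(s)\dd s\ge\Delta p_n(\Delta)/(n+1)$,
\[
W(\cdot,a)\ge\sum_{n\ge0}\frac{\Delta p_n(\Delta)}{n+1}Q_a^n(v_a^2).
\]
In particular $W\ge\Delta e^{-\delta}v^2$. Also $\sum_{n\ge1}(n+1)p_n(\Delta)\le2\delta$. The Cauchy--Schwarz inequality gives
\[
|P^a_\Delta v_a-v_a|\le\sum_{n\ge1}p_n(\Delta)Q_a^n|v_a|+\delta|v_a|\le\big(\sqrt2+\sqrt{\delta e^\delta}\big)\sqrt{\Lambda W}\le2\sqrt{\Lambda W}.
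\]
Moreover $\E u(X')^2\le e^\delta\E u(X_T)^2\le e^\delta\calE$. Using \eqref{eq:fresh}, we get
\[
|\E[u(X')v(X_T,A)]|=|\E[u(X')(P^A_\Delta v_A-v_A)(X')]|\le3\sqrt{\Lambda\calE V}.
\]

For the second part, note that $(X_{t_k})_k$ is a time-homogeneous Markov chain. By Lemma~\ref{lem:late}, the expectation of any nonnegative functional of the last cell is at most $S/K$ times the sum of its expectations over all cells. Together with the second claims of Lemmas~\ref{lem:late} and~\ref{lem:hardy}, this gives
\[
\E v(X_T,A)^2\le\frac S\Delta\E W(X',A)\le\frac{S^2}{T}V,\qquad
\E[u(X_T)-u(X')]^2\le\frac{3S}K\calE .
\]
Altogether $|\Gamma_2|\le\big(4\sqrt\Lambda+\sqrt{3S^3/(TK)}\big)\sqrt{\calE V}$, and so
\begin{equation}\label{eq:g2}
|\Gamma_2|\le g_2\sqrt{\calE V},\qquad g_2^2\triangleq19\Big(\Lambda+\frac{S^3}{TK}\Big).
\end{equation}

\emph{Step 4: a Lyapunov function.} Since $K\ge2600K^\star$,
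\[
g_1^2g_2^2\le646\Big(\frac{H^2\min\{S,H\}}K+\frac{H^2S^3}{K^2}\Big)\le\frac{646K^\star}K<\frac14 .
\]
Put $w=g_1/g_2$. By \eqref{eq:jac}, \eqref{eq:g1} and \eqref{eq:g2},
\[
\bar\theta\cdot F_\theta'(z^*)\bar z+w\,\bar\psi\cdot F_\psi'(z^*)\bar z\le-\tfrac12\calE+2g_1\sqrt{\calE V}-wV\le-c|\bar z|^2 .
\]
The last step uses $4g_1^2<2w$, which is the inequality $g_1g_2<1/2$.

Let $U_j=|\theta_j-\theta^*|^2/\alpha_\theta+w|\psi_j-\psi^*|^2/\alpha_\psi$. The second moments of $(I_\theta,I_\psi)$ are locally bounded in $z$. Hence there is $\bar U>0$ such that
\[
\E[U_{j+1}\mid z_1,\dots,z_j]\le U_j-c\eta_jU_j+C\eta_j^2\qquad\text{when }U_j\le\bar U .
\]
Stopped when $U_j$ first exceeds $\bar U$, the sequence $U_j+C\sum_{i\ge j}\eta_i^2$ is a nonnegative supermartingale. So stopping has probability at most $(U_1+C\sum_j\eta_j^2)/\bar U$. On the complementary event, almost surely $U_j$ converges and $\sum_j\eta_jU_j<\infty$. Thus $U_j\to0$. \qed

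\subsection{Proof of Proposition~\ref{prop:div}}

\emph{Step 1: bounds on the positive quadrant.} Let $\theta,\psi>0$. The non-preferred action then has probability at most $p$. The derivative $\partial_\psi q^\psi$ equals $-\chi\iota$ plus $\chi$ times that probability. Hence $|\partial_\psi q^\psi|\le\chi$ and
\[
|\partial_\psi q^\psi+\chi\iota|\le p\chi,\qquad|q^\psi-q^*+\psi\chi\iota|\le p\psi\chi .
\]
Since $I[g]=\theta\langle g,\dd\phi\rangle-\langle g(q^\psi-q^*),\dd t\rangle$, on every path we have
\begin{equation}\label{eq:bdd}
|I_\theta|,\,|I_\psi|\le L^2(1+T)(\theta+\psi).
\end{equation}
Furthermore, $I_\theta$ and $I_\psi$ are within $2pL^2(1+T)(\theta+\psi)$ of
\[
\theta\langle\phi,\dd\phi\rangle+\psi\langle\phi\chi\iota,\dd t\rangle\qquad\text{and}\qquad-\theta\langle\chi\iota,\dd\phi\rangle-\psi\langle\chi^2\iota,\dd t\rangle,
\]
respectively. These two expressions also obey the bound in \eqref{eq:bdd}. An episode can be coupled to agree with a greedy one except with probability $Kp$. Consequently
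\begin{equation}\label{eq:coop}
F_\theta\ge-\tilde M_{11}\theta+\tilde M_{12}\psi,\qquad F_\psi\ge\tilde M_{21}\theta-\tilde M_{22}\psi ,
\end{equation}
where $\tilde M_{ii}=M_{ii}+\zeta$, $\tilde M_{12}=M_{12}-\zeta$ and $\tilde M_{21}=M_{21}-\zeta$. All four are positive.

We draw two consequences. First, by the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:grow}
\tilde M_{22}\frac{F_\theta}\theta+\tilde M_{11}\frac{F_\psi}\psi\ge2\sqrt{\tilde M_{11}\tilde M_{22}\tilde M_{12}\tilde M_{21}}-2\tilde M_{11}\tilde M_{22}>0 .
\end{equation}
Second, let $\xi=\log(\psi/\theta)$ and $G=\alpha_\psi F_\psi/\psi-\alpha_\theta F_\theta/\theta$. By \eqref{eq:bdd} and \eqref{eq:coop}, there is $\bar\xi\ge|\xi_1|$ such that $G\ge0$ when $\xi\le-\bar\xi$, and $G\le0$ when $\xi\ge\bar\xi$.

\emph{Step 2: the iterates.} Stop the recursion when $|\xi_j|$ first exceeds $\bar\xi+3$. Before that time, \eqref{eq:bdd} bounds the relative changes of $\theta_j$ and $\psi_j$ by $C\eta_j$. We may assume that $\sum_j\eta_j^2$ is small, since otherwise the claim is vacuous for large $C$. The relative changes are then at most $1/4$, and the iterates stay positive. Moreover,
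\[
\log\theta_{j+1}-\log\theta_j=\eta_j\alpha_\theta F_\theta(z_j)/\theta_j+\text{error},
\]
where the error is a martingale difference bounded by $C\eta_j$ plus a term bounded by $C\eta_j^2$. The same holds for $\log\psi_j$. By Doob's inequality, with probability at least $1-C\sum_j\eta_j^2$, all partial sums of both error sequences are at most $1/4$ in absolute value. We work on this event.

An excursion of $\xi_j$ outside $[-\bar\xi,\bar\xi]$ starts within distance one of that interval. During the excursion the drift points inward, and the errors add at most one. So $|\xi_j|\le\bar\xi+2$, and the recursion is never stopped. By \eqref{eq:grow},
\[
\frac{\tilde M_{22}}{\alpha_\theta}\log\frac{\theta_j}{\theta_1}+\frac{\tilde M_{11}}{\alpha_\psi}\log\frac{\psi_j}{\psi_1}\ge c\sum_{i<j}\eta_i-C .
\]
Since $\psi_j/\theta_j$ stays between two positive constants, the claim follows. All constants depend on $z_1$ only through $\xi_1$. \qed

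\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Choose the time unit so that $T=\min\{H/2,\sqrt{K/10}\}$. Then $\Lambda=H/T\ge2$, so the rates in Section~\ref{ssec:large} are allowed for $\epsilon\le1$. Let $n=\lfloor\min\{S,T\}/5\rfloor$. By taking $c$ small, we make $n$ larger than any given absolute constant. The features have bounded variation along paths. So by Proposition~\ref{prop:div}, it suffices to arrange $M_{12}M_{21}>M_{11}M_{22}$. All probabilities below refer to the greedy rule.

\emph{Step 1: the ladder.} For the ladder alone, let $\mu=\E_0\int_0^T\phi^2\iota\,\dd t$. A fall needs two jumps in one cell, so its probability is at most $K\Delta^2/2\le1/20$. The level can be coupled with a Poisson process of rate $4n/T$, stopped at $n$, so that the two agree until a fall.

At least $K/25$ grid points lie in $[T/10,3T/20]$. At each of them, Chebyshev's inequality shows that the level lies in $[n/4,3n/4-1]$ with probability at least $0.85$. From such a state, exactly one jump occurs in the next $s\le\Delta$ time units with probability $se^{-s}$. In that case $\iota=1$ and $\phi\ge3/4$. Hence
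\begin{equation}\label{eq:mu}
\mu\ge\frac K{25}\cdot0.85\cdot\frac9{16}\cdot\frac{e^{-\Delta}\Delta^2}2\ge\frac{T^2}{200K}.
\end{equation}

By definition, $M_{12}=M_{22}=\mu$. Falls occur at rate $\iota$ and change $\phi$ by $-\phi$. The only other change of $\phi$ under a non-preferred action is the drop at time $T$. So $M_{21}\ge\mu$.

The squared increments of $\phi$ come from three sources. Falls contribute $\mu$ in expectation. Level changes have size at most $4/n$ and total size at most $2$, so they contribute at most $8/n$. The terminal drop contributes at most $\Prob(\mathrm{Poisson}(4n)<n)\le1/n$. Therefore
\[
M_{11}\le\mu/2+5/n .
\]
If $\mu n>10$, then $M_{11}<\mu$ and the ladder is the required example.

\emph{Step 2: the remaining range.} Suppose $\mu n\le10$. Then $M_{11}\le10/n$, and \eqref{eq:mu} gives $T^2n\le2000K$. As $n$ is large, $T^2<K/10$, so $T=H/2$. It follows that $n\ge\min\{S,H\}/11$ and $H^2\min\{S,H\}\le10^5K$. For $c<10^{-6}$, the hypothesis $K\le cK^\star$ now yields
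\begin{equation}\label{eq:range}
K\le2cHS^{3/2}.
\end{equation}
This forces $S>H$, since otherwise $HS^{3/2}\le H^2S\le10^5K$. Thus $n\ge H/11$.

\emph{Step 3: the chain.} Attach the chain with $d=\min\{K,\lfloor S/4\rfloor\}$. The model has $2n+1+2d\le S$ states. Let $w_k(s)$ be the probability that at time $t_k+s$, $0<s\le\Delta$, the state is $2d$ and the action is $0$.

Count the ladder as position $0$ of the chain. The event just described occurs exactly when the position at $t_k$ is some $i\le d$, the action $A_k$ is $0$, and $2d-i$ chain jumps follow within time $s$. The condition $A_k=0$ is automatic for $1\le i\le d$. Hence, as $\epsilon\to0$,
\[
w_k(s)=(\epsilon\Delta)^{2d}\sum_{i=0}^d\nu_{k,i}\frac{k^i(s/\Delta)^{2d-i}}{i!\,(2d-i)!}+O(\epsilon^{2d+1}),
\]
where $\nu_{k,i}=1$ for $i\ge1$ and $\nu_{k,0}\in[0,1]$. Define
\[
e_*=w_{K-1}(\Delta),\qquad P_*=\sum_{k<K}w_k(\Delta),\qquad m_*=\sum_{k<K}\int_0^\Delta w_k(s)\dd s .
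\]
Here $P_*$ is the probability of ever reaching $2d$. Up to factors $1+O(\epsilon)$,
\[
\frac{e_*}{(\epsilon\Delta)^{2d}}\ge\frac{(K-1)^d}{d!^2}\ge\frac{K^d}{4\,d!^2},\qquad
\frac{P_*}{(\epsilon\Delta)^{2d}}\le\sum_{i=0}^d\frac{K^{i+1}}{(i+1)!(2d-i)!}\le\frac{2K^{d+1}}{d\cdot d!^2},\qquad m_*\le\frac{\Delta P_*}d .
\]
The first bound uses $d\le K$. In the middle sum, each term is at most $1/K$ times the next. The last bound uses $2d-i\ge d$. So $b^2\triangleq e_*^2/(m_*P_*)$ satisfies
\[
\liminf_{\epsilon\to0}b^2\ge\frac{d^3}{64\,TK}.
\]

The state $2d$ contributes $P_*\phi_*^2$, $m_*\phi_*\chi_*$, $e_*\phi_*\chi_*$ and $m_*\chi_*^2$ to $M_{11}$, $M_{12}$, $M_{21}$ and $M_{22}$, respectively. The contributions of the ladder change by $O(\epsilon)$. Choose the features so that $P_*\phi_*^2=10/n$ and $m_*\chi_*^2=\mu$. Then, up to $O(\epsilon)$,
\[
M_{11}\le20/n,\qquad M_{22}=2\mu,\qquad M_{12}\ge\mu,\qquad M_{21}\ge b\sqrt{10\mu/n}.
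\]
The required inequality therefore holds for small $\epsilon$ if $\liminf b^2\mu n>160$. By \eqref{eq:mu} and Step~2,
\[
\liminf_{\epsilon\to0}b^2\mu n\ge\frac{d^3Tn}{12800K^2}\ge\frac{d^3H^2}{3\cdot10^5K^2}.
\]
If $d=K$, then $d^3H^2/K^2\ge c^{-3}$. Otherwise $d\ge S/5$, and \eqref{eq:range} gives $d^3H^2/K^2\ge1/(500c^2)$. In both cases the bound exceeds $160$ when $c$ is small. \qed

\subsection{Proof of Theorem~\ref{thm:time}}

Use the model of Section~\ref{ssec:small} with $p=1/(1+e^{1/\gamma})$, so that the two running rewards differ by one. All $O(\cdot)$ constants below are absolute.

Under the greedy rule, a fall has probability $O(1/K)$. At time $t_k+s$, the probability of being in $\{0,1\}$ with the non-preferred action is
\[
\Prob(X_{t_k}\ne\dagger)\,se^{-s}=s\,(1+O(1/K)).
\]
Its average over a cell is $\Delta/2+O(K^{-2})$. We have $\int_0^1\Phi^2=8/15$ and $T=5$, and left-endpoint evaluation changes $\phi$ by $O(1/K)$. Hence $M_{12}$, $M_{22}$ and $\mu\triangleq\E_0\int_0^T\phi^2\iota\,\dd t$ all equal
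\[
\frac\Delta2\cdot\frac{8T}{15}+O(K^{-2})=\frac{20}{3K}+O(K^{-2}).
\]

In $M_{21}$, falls contribute $\mu$. The increments in time contribute $-\frac\Delta2\int_0^1\Phi\Phi'+O(K^{-2})=O(K^{-2})$. So $M_{21}=20/(3K)+O(K^{-2})$.

In $2M_{11}$, falls again contribute $\mu$, and jumps between $0$ and $1$ contribute nothing. The increments in time contribute $K^{-1}\int_0^1(\Phi')^2+O(K^{-2})=16/(3K)+O(K^{-2})$. Indeed, the expected number of cells split by a jump is $O(1)$, each split changes the sum by $O(K^{-2})$, and a fall changes it by $O(1/K)$. So $M_{11}=6/K+O(K^{-2})$.

We may take $L=2$ in Proposition~\ref{prop:div}. For $K\le ce^{1/(2\gamma)}$, this gives $\zeta=96Kp\le96c^2/K$. Since $20/3>6$, the hypothesis of the proposition holds when $c$ is small and $K\ge1/c$. \qed

\subsection{Proof of Theorem~\ref{thm:table}}

We use the following special case of \citet[Theorem~2.2.4]{raimond}, with $\nu=1$, equal step sequences and no remainder term. Their condition on the squared noise follows from the fourth-moment bound by the Cauchy--Schwarz inequality.

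\begin{lemma}\label{lem:trap}
Let $z_{j+1}=z_j+\eta_j(f(z_j)+\xi_{j+1})$, where $(\eta_j)$ is a step sequence and $(\xi_j)$ are martingale differences with finite conditional variances. Suppose $f(z^*)=0$, $f$ is $C^2$ near $z^*$, and $f'(z^*)$ has an eigenvalue with positive real part. Suppose also that, almost surely on $\{z_j\to z^*\}$, the conditional fourth moments of $\xi_{j+1}$ are bounded and its conditional covariance converges to a positive definite matrix. Then $\Prob(z_j\to z^*)=0$.
\end{lemma}

Consider the model of Appendix~\ref{sec:ring}. The hypothesis gives $\Delta\le1$ and $T\ge1/c_\kappa$, so we may assume $T\ge8$. For lookup tables, \eqref{eq:mean} reads
\begin{equation}\label{eq:tab}
F_\theta(x)=\sum_aD_z(x,a),\qquad F_\psi(x,a)=D_z(x,a)-\pi^\psi(a\mid x)\sum_bD_z(x,b).
\end{equation}
For fixed $\psi$, the map $D_z\mapsto F$ is a linear bijection onto the parameter space.

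\emph{Step 1: uniqueness.} If $F(z)=0$, then $D_z=0$. This means
\[
q^\psi(x,a)-q^*(x,a)=\calL^a\theta(x)-\frac{e_\psi(x,a)}{m_\psi(x,a)}\theta_x\qquad\text{for all }(x,a).
\]
At a positive maximum of $\theta$, the right side is negative for both actions. This is impossible, since $q^\psi$ and $q^*$ are both normalized. A negative minimum is excluded in the same way. So $\theta=0$ and $q^\psi=q^*$, which proves (i).

\emph{Step 2: occupation times.} Run an episode under $\pi^*$. Let $m_+$ and $m_-$ be the expected times spent on the ring with the preferred and the non-preferred action. Let $e_\pm\le1$ be the corresponding probabilities at time $T$. None of these depends on $\varepsilon$. The model is invariant under rotations of the ring and under the simultaneous exchange of the labels $\sigma$ and $a$. So each ring state carries the share $1/(2n)$ of each of these quantities.

The expected number of cells that start at $o$ is at most $\sum_ke^{-k\Delta}\le2/\Delta\le K/4$. In a cell that starts on the ring, the action is preferred after time $s$ with probability $(1-p)e^{-s}$. Such a cell contributes at least $(1-p)\Delta/2$ to $m_+$ and at least $\Delta^2/4$ to $m_-$. Hence
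\[
T/4\le m_+\le T,\qquad \frac1{6c_\kappa}\le\frac{T^2}{6K}\le m_-\le T .
\]
We set $\varepsilon=\beta m_-/m_+\le1$, where $\beta\in(0,1/4]$ will depend only on $\kappa$.

\emph{Step 3: an unstable mode.} Let $f=(\alpha_\theta F_\theta,\alpha_\psi F_\psi)$. The state $o$ is never re-entered, so the ring equations of $f'(z^*)$ do not involve the coordinates at $o$. It suffices to find an unstable eigenvalue of the ring block.

Let $\omega=e^{2\pi\mathrm i/n}$. At $(y,\sigma)$, perturb $\theta$ by $U\omega^y$, and perturb the non-preferred minus the preferred entry of $\psi$ by $W\omega^y$. To first order, $q^\psi$ changes by $-pW\omega^y$ for the preferred action and by $(1-p)W\omega^y$ for the other. Since $\omega^{-n/4}=-\mathrm i$, the corresponding changes of $D_z$ are $D_\pm\omega^y/(2n)$, where
\[
D_+=-[\beta m_-(1-\omega)+e_+]U+pm_+W,\qquad D_-=-[m_-(1+\mathrm i)+e_-]U-(1-p)m_-W .
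\]
By \eqref{eq:tab}, the ring block maps $(U,W)$ to
\[
\frac1{2n}\big(\alpha_\theta(D_++D_-),\;2\alpha_\psi[(1-p)D_--pD_+]\big).
\]
Each of $p$, $pm_+/m_-$ and $e_\pm/m_-$ is at most $6c_\kappa$. After division by $\alpha_\theta m_-/(2n)$, the matrix of this map is therefore
\[
-\begin{pmatrix}\beta(1-\omega)+1+\mathrm i&1\\ \kappa(1+\mathrm i)&\kappa\end{pmatrix}+O\big((1+\kappa)c_\kappa\big).
\]
The leading matrix has the characteristic polynomial
\[
s^2+[1+\kappa+\mathrm i+\beta(1-\omega)]s+\kappa\beta(1-\omega).
\]
At $\beta=0$ it has the simple root $s=0$, whose derivative in $\beta$ is $-\kappa(1-\omega)/(1+\kappa+\mathrm i)$. The real part of this derivative has the sign of
\[
\sin(2\pi/n)-(1+\kappa)\big(1-\cos(2\pi/n)\big).
\]
This is positive, because $\tan(\pi/n)<4/n\le1/(1+\kappa)$. Fix $\beta$ so small that the root has positive real part. Then fix $c_\kappa$ so small that the perturbed matrix keeps such an eigenvalue.

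\emph{Step 4: the parameters do not converge.} At $z^*$ we have $I[g]=\sum_{x,a}g(x,a)Z(x,a)$, where $Z(x,a)$ is the number of jumps out of $(x,a)$ minus the time spent there. These are terminal values of orthogonal martingales, with variances $m_{\psi^*}(x,a)>0$. By the bijection in \eqref{eq:tab}, the update at $z^*$ has a positive definite covariance.

The covariance is continuous in $z$. The fourth moments are locally bounded, since the number of jumps is Poisson. The function $f$ is smooth. Lemma~\ref{lem:trap} therefore gives $\Prob(z_j\to z^*)=0$.

On the event that $z_j$ has a finite limit $z_\infty$, the martingale part of \eqref{eq:alg} converges almost surely. Then $\sum_j\eta_jf(z_j)$ converges, so $f(z_\infty)=0$. By Step~1, $z_\infty=z^*$. Hence this event is null.

\emph{Step 5: the policy does not converge to $\pi^*$.} With our normalization, $\pi^{\psi_j}\to\pi^*$ means $\psi_j\to\psi^*$. By Step~4, it suffices to show that $\theta_j\to0$ almost surely on this event. For $\psi$ near $\psi^*$, \eqref{eq:mean} and \eqref{eq:parts} give
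\[
\theta\cdot F_\theta(z)\le-\tfrac12\E\,\theta_{X_T}^2-\E\int_0^T\theta_{X_t}(q^\psi-q^*)(X_t,a_t)\dd t\le-c|\theta|^2+C|\theta|\,|\psi-\psi^*| .
\]
Also $\E|I_\theta|^2\le C(1+|\theta|^2)$. Fix $\varrho>0$ and put $U_j=(|\theta_j|-\varrho)_+^2$. As a function of $\theta_j$, this has a Lipschitz gradient. So while $\psi_j$ lies in a sufficiently small ball around $\psi^*$,
\[
\E[U_{j+1}\mid z_1,\dots,z_j]\le(1+C\eta_j^2)U_j-c\eta_jU_j+C\eta_j^2 .
\]
By the theorem of \citet{rs}, a nonnegative sequence satisfying this inequality almost surely converges and has $\sum_j\eta_jU_j<\infty$. Apply it from each starting index, stopping when $\psi_j$ leaves the ball. It follows that $U_j\to0$ almost surely on $\{\psi_j\to\psi^*\}$. Since $\varrho$ is arbitrary, $\theta_j\to0$ on that event. This proves (ii). \qed

\end{document}
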